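# The Credal Sets Definable under Epistemic Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the marginals of natural extensions of finitely many rational assessments and judgements of epistemic irrelevance or independence. Spaces are finite, and the assessments are assumed to keep conditioning events positive. Judgements among events define exactly the polytopes with algebraic vertices. Judgements among random variables define exactly the credal sets whose linear constraints can be enumerated by an algorithm. For such a set on $n\ge3$ values, one judgement of conditional independence, between a binary variable and an $n$-valued variable, is enough. We also determine what can be defined under each bound on the number of values, and show that every additional value enlarges the class. Walley's iterative algorithm and its generalization to random variables always converge. The rate is polynomial for events, and need not be computable for three-valued variables.

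*Key words:* Credal sets, epistemic independence, natural extension, computability, lifts of convex sets

## 1 Introduction

A judgement of epistemic irrelevance says that two credal sets coincide: the set for $Y$, and the set for $Y$ after $X$ is observed [20]. Neither set need be known in advance. The judgement is therefore an equation whose unknowns are convex sets, and natural extension selects the largest solution of a system of such equations. Which solutions can arise, and what does it take to compute them?

De Campos and Cozman [7] reduced inference to multilinear programming when the judgements concern events, and also when they come from a credal network. For arbitrary judgements among random variables they sketched a generalization of an iterative algorithm due to Walley. They left open its convergence, convergence guarantees for the original algorithm, and the computational difficulty of the problem.

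Other work has concentrated on structured collections of judgements. Networks under epistemic irrelevance reduce to linear programs [5,6]. They admit polynomial-time single-variable inference on trees [8], and are NP-hard on polytrees and $\mathrm{NP}^{\mathrm{PP}}$-hard in general [17]. The independent natural extension of given marginals has an explicit formula [9]. In all these models, rational polytopes as inputs lead to rational polytopes as outputs.

Our main result describes the general case, for rational assessments on finite spaces with positive conditioning events. If auxiliary variables are allowed, the credal sets obtained by natural extension are precisely those cut out by a computable sequence of linear constraints. Thus any algorithm that lists assessments can be replaced, exactly, by finitely many assessments and one judgement of conditional epistemic independence. The transition occurs between two and three values. With events, the possible lower probabilities are the algebraic numbers in $[0,1]$. With three-valued variables, they are all the limits in $[0,1]$ of computable nondecreasing sequences of rationals. In particular, the multilinear formulation for events has no counterpart for arbitrary judgements among variables.

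Characterizations of this form are known for entropies of multidimensional shifts [12] and for equations over sets of natural numbers [14], and they served as models for our statement. Recursive containments among convex sets are studied in [1], with different operations and with the aim of representing least solutions finitely. Implication between statements of stochastic independence is undecidable [16], but there the variables have no fixed number of values. Here the space is a given finite set.

Section 2 states the results. Section 3 reduces every collection of judgements to a single one, and Section 4 treats events. Sections 5 and 6 treat random variables, and Section 7 examines the number of values. Section 8 concludes. Convergence of Walley's algorithm is proved in Appendix A.

## 2 Credal sets and definability

All random variables are defined on a finite space. We write $\Delta_n$ for the simplex of distributions on $n$ values. A *credal set* is a nonempty closed convex subset of a simplex, and $\operatorname{cone}(L)$ is the set of nonnegative multiples of points of $L$. An *assessment* is a constraint $E[f]\ge0$ in which $f$ has rational values. Rational bounds on conditional probabilities and expectations can be put in this form.

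**Definition 1** *A set of measures satisfies $EIR(X,Y|C)$ when $\underline E[f(Y)|X=x,C]=\underline E[f(Y)|C]$ for all $f$ and $x$. We call $Y$ the target of this judgement. The set satisfies $EIN(X,Y|C)$ when it satisfies both $EIR(X,Y|C)$ and $EIR(Y,X|C)$. It satisfies $EIN(X,Y|Z)$ when it satisfies $EIN(X,Y|Z=z)$ for every $z$.*

These are the definitions used in [7]. Irrelevance among events is the special case of indicator variables.

A *specification* consists of finitely many assessments and finitely many judgements of irrelevance. Throughout, we assume that each conditioning event of a judgement has positive probability under every measure satisfying the assessments. The *natural extension* is the largest set of measures that satisfies the specification. It exists, and is closed, convex and possibly empty (Section 3).

**Definition 2** *Let $m\ge2$. A specification has order $m$ if its targets have at most $m$ values. A credal set is $m$-definable if it is the marginal, for some variable $W$, of the natural extension of a specification of order $m$.*

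**Definition 3** *A compact convex set is effectively closed if it is the intersection of a computable decreasing sequence of rational polytopes.*

For a credal set, this means that an algorithm can list assessments that define it. Continuous maps commute with decreasing intersections of compact sets. Hence effective closedness is preserved by rational affine maps, and by normalization of nonzero nonnegative vectors.

**Theorem 4** *Let $K\subseteq\Delta_n$ be a credal set.*

*(a) $K$ is 2-definable if and only if it is a polytope whose vertices have algebraic coordinates.*

*(b) $K$ is $m$-definable for some $m$ if and only if it is effectively closed. In that case it is $\max(n,3)$-definable.*

*(c) For $m\ge3$, $K$ is $m$-definable if and only if*
$$K=\pi(Q^*),\qquad Q^*=\{x\in Q:\ u_t(x)\in\operatorname{cone}(L_t),\ t=1,\dots,k\}, \tag{1}$$
*for a rational polytope $Q$, rational affine maps $\pi$ and $u_t:Q\to\mathbb R^m_+\setminus\{0\}$, and effectively closed credal sets $L_t\subseteq\Delta_m$.*

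*(d) For every $m\ge2$, some credal set in $\Delta_{m+1}$ is $(m+1)$-definable and not $m$-definable.*

*(e) If $K$ is $m$-definable, it is defined by a specification on variables $W,X,Y,Z$ whose only judgement is $EIN(X,Y|Z)$, where $X$ is binary and $Y$ has $m$ values. When $m=\max(n,3)$, the number of values of $Z$ and the number of assessments can be bounded in terms of $n$ alone.*

By (e), the sets in (a) can all be defined by judgements of independence among events. Expression (1) is a lift over a product of $m$-dimensional cones and a polyhedral cone, in the sense of [11].

Call a real number *left-computable* if it is the limit of a computable nondecreasing sequence of rationals.

**Corollary 5** *The lower probabilities produced by specifications of order 2 are exactly the algebraic numbers in $[0,1]$. For each $m\ge3$, those produced by specifications of order $m$ are exactly the left-computable numbers in $[0,1]$.*

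**PROOF.** Necessity follows from (a) and (b), by minimizing over the polytope or over the approximating polytopes. For sufficiency, apply (a) and (b) to $\{v\in\Delta_2:v_1\ge\alpha\}$. $\square$

For instance, let $\alpha=\sum_{a\in A}4^{-a-1}$, where $A$ is the halting set. There is one specification of order 3 with lower probability $\alpha$, and no algorithm approximates this number to every prescribed accuracy. The optimum of a multilinear program with rational coefficients, in contrast, is algebraic.

**Corollary 6** *Let $S\subseteq\Delta_n$ be nonempty and defined by finitely many polynomial equations and weak inequalities with rational coefficients. Its convex hull is $\max(n,3)$-definable.*

**PROOF.** By Tarski's decision procedure, the assessments that hold throughout $S$ can be listed. They define the convex hull of the compact set $S$. Apply (b). $\square$

This covers strong extensions, that is, convex hulls of the measures that satisfy given assessments and given stochastic independences. With auxiliary variables, epistemic independence therefore expresses strong independence exactly.

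## 3 Reduction to a single judgement

It is convenient to set probabilities aside for a moment. A *linked polytope* is a rational polytope $R$ with finitely many rational affine maps on $R$, called *slots*, which are partitioned into *types*. Slots of the same type take values in the same vector space, and some linear form is required to be positive on all their values. The *order* is $m$ if these spaces have dimension at most $m$.

The *range* of a slot $u$ on $S\subseteq R$ is the closed convex cone generated by $u(S)$. The set $S$ is *balanced* if slots of the same type have the same range on $S$. Unions and closed convex hulls of balanced sets are balanced. So there is a largest balanced set $S^*$, and it is compact and convex. On a compact convex set, every nonzero vector in the range of $u$ is a positive multiple of some $u(x)$. If $\Gamma_u^*$ is the range of $u$ on $S^*$, then
$$S^*=\{x\in R:\ u(x)\in\Gamma^*_u\text{ for every slot }u\}, \tag{2}$$
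because the right side contains $S^*$ and is balanced.

Every specification is a linked polytope of the same order. Take for $R$ the measures that satisfy the assessments. Give each judgement $EIR(X,Y|C)$ its own type, with the slot $(P(y,C))_y$ and one slot $(P(x,y,C))_y$ for each $x$. Then $S^*$ is the natural extension.

**Example 7** *Let $R=[0,1]$, with slots $(1,x)$ and $(2+x,1)$ of one type. An interval is balanced when the contraction $x\mapsto1/(2+x)$ maps its closure onto itself. Hence $S^*=\{\sqrt2-1\}$.*

Conversely, every linked polytope can be expressed by one symmetric judgement.

**Lemma 8** *Suppose that a credal set equals $\pi(S^*)$, for a linked polytope of order $m$ and a rational affine map $\pi$. Then it is defined by a specification whose only judgement is $EIN(X,Y|Z)$, with $X$ binary and $Y$ having $m$ values.*

**PROOF.** Intersect $R$ with the preimage of the simplex under $\pi$. This does not change $S^*$. Pad all slots with zeros to dimension $m$. For each type, use as new coordinates $m$ independent rational forms close to its positive form. After scaling, all coordinates of all slots lie in $[1,c]$, for some rational $c$.

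For each pair $u,u'$ of slots of the same type, introduce two vectors $v,v'\in\mathbb R^m$ and three *blocks*
$$(u(x),v),\qquad (v,v'),\qquad (v',u'(x)).$$
In every block $(a,b)$, require $a/c\le b\le ca$ coordinatewise.

Let $Z$ have one value for each block, and one extra value. If $z$ indexes the block $(a,b)$, put
$$P(X=0,y,z)=\varepsilon a_y,\qquad P(X=1,y,z)=\varepsilon b_y.$$
Here $\varepsilon>0$ is a rational small enough that the blocks always have total mass at most $1/2$. Spread the remaining mass uniformly over $(X,Y)$ at the extra value of $Z$, and require $P(W)=\pi(x)$. The measures on $(W,X,Y,Z)$ that arise in this way form a projection of a rational polytope. They are therefore described by finitely many assessments. Every value of $(X,Y,Z)$ has positive probability.

Let $S$ be the set of those $x\in R$ that give rise to a measure in the natural extension. The judgement forces the two rows of each block to have the same range. Following the three blocks, we find that $u$ and $u'$ have the same range on $S$. So $S\subseteq S^*$.

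For the other inclusion, take all measures arising from $x\in S^*$, with each $v,v'$ in the common range $\Gamma$ of the corresponding $u,u'$ on $S^*$. We check that this set satisfies the judgement. At the extra value of $Z$ there is nothing to prove. In a block, all conditional distributions of $Y$ lie in $\Gamma$, and all conditional probabilities of $X=1$ lie in $[1/(1+c),c/(1+c)]$.

Fix a ray of $\Gamma$ and $\lambda\in\{c,1/c\}$. Choose $x\in S^*$ with $u(x)$ on this ray, and set $(v,v')=(\lambda u(x),u(x))$. The first two blocks then have both rows on the ray, in ratios $\lambda$ and $1/\lambda$. For the third block, choose $x$ with $u'(x)$ on the ray, and set $(v,v')=(u'(x),\lambda u'(x))$. For every other pair of slots, set both auxiliary vectors equal to the first slot. All these choices satisfy the constraints. Thus every normalized point of $\Gamma$, and both ends of the interval, are attained under every relevant conditioning. The judgement holds, and the marginal of $W$ is $\pi(S^*)$. $\square$

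This proves the first assertion of Theorem 4(e). The number of values of $Z$ and the number of assessments are bounded in terms of $m$, the number of values of $W$, and the numbers of coordinates, inequalities and slots of $R$.

## 4 Judgements among events: algebraic polytopes

Consider a specification of order 2. Each slot determines the conditional probability of one fixed value of its target. For a tuple $I$ of closed subintervals of $[0,1]$, one per judgement, let $S(I)$ be the set of measures that satisfy the assessments and put these probabilities in the corresponding intervals. These are the constraints used in [7, Section 3]. By (2), a nonempty natural extension equals $S(I^*)$, where $I^*$ lists the intervals that it induces.

**PROOF of Theorem 4(a).** The tuple $I^*$ is the largest $I$ such that, on $S(I)$, each of the conditional probabilities attains both ends of its interval. This is a first-order definition over the real field with rational parameters. By quantifier elimination [2], the endpoints of $I^*$ are algebraic. So $S(I^*)$ and its marginals are polytopes with algebraic vertices.

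Conversely, let $K$ have algebraic vertices $V_k$. Let $\zeta$ generate the real number field of their coordinates, and let $g$ be its minimal polynomial, of degree $D$. Choose rationals $\zeta_0$ and $\delta>0$ with $|\zeta-\zeta_0|\le\delta$, and put $\xi=(\zeta-\zeta_0)/\delta\in[-1,1]$. Since $g'(\zeta)\ne0$, for small $\delta$ we may divide $g(\zeta_0+\delta\xi)=0$ by $\delta g'(\zeta_0)$. This gives
$$\xi=b_0+\sum_{i=2}^D b_i\xi^i,$$
with rational coefficients and $b_i=O(\delta^{i-1})$ for $i\ge2$. Fix $\delta$ so that $\sum_{i\ge2}5i|b_i|<1$.

Let $R$ have coordinates $z_1,\dots,z_D$ and $y_{k,0},\dots,y_{k,D-1}$, all in $[-1,1]$. Require that $(y_{k,0})_k$ be a probability vector and that $z_1=b_0+\sum_{i\ge2}b_iz_i$. Use a single type, with slots
$$(1,z_1),\qquad(2+z_i,\ 2z_1+z_{i+1}),\qquad(2+y_{k,i},\ 2z_1+y_{k,i+1}),$$
for all indices at which they are defined. Let $S$ be the set of points with $z_i=\xi^i$ and $y_{k,i}=y_{k,0}\xi^i$. On $S$ every slot is proportional to $(1,\xi)$, so $S\subseteq S^*$.

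Let $w_i$ be the length of the interval of values of $z_i$ on $S^*$, and let $J$ be this interval for $z_1$. At each point of $S^*$ we have $z_{i+1}=\xi'(2+z_i)-2z_1$ for some $\xi'\in J$. Hence $w_{i+1}\le w_i+5w_1$, and so $w_i\le5iw_1$. The linear constraint gives $w_1\le w_1\sum_{i\ge2}5i|b_i|$, which forces $w_1=0$. Therefore $J=\{\xi\}$ and $S^*=S$.

Write $V_k=\sum_iV_{k,i}\xi^i$ with rational vectors $V_{k,i}$. The map $\sum_{k,i}y_{k,i}V_{k,i}$ sends $S^*$ onto $K$, and Lemma 8 applies. $\square$

## 5 From equalities to recursive rules

To program with convex sets we need statements of the form "each point of this set is built from points of those sets". Balance provides only equalities, so each slot must run through its whole set. We therefore give each constraint a switch that turns it off. We then make sure that the switch is on at extreme points, by using the fact that a sum of vectors in a cone lies on an extreme ray only if both summands do.

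A *rule system* has finitely many unknown closed convex cones $\Gamma_j$, each confined to a given pointed rational polyhedral cone $D_j$. A *rule* with head $j$ consists of indices $j_1,\dots,j_k$, where $k\ge0$, and a rational polyhedral cone $N$. It demands that each $v\in\Gamma_j$ have *witnesses* $u_t\in\Gamma_{j_t}$ with $(v,u_1,\dots,u_k)\in N$. There are finitely many rules, and every index heads at least one.

**Definition 9** *A family $(\Gamma_j)$ is generated by a rule system if:*

*(i) it satisfies the rules, with witnesses whose norms are within a constant factor of $\|v\|$ from above and below;*

*(ii) no other family of closed convex cones with $\Gamma_j\subseteq\Gamma'_j\subseteq D_j$ satisfies the rules;*

*(iii) no $\Gamma_j$ is contained in a ray.*

*The family has order $m$ if its cones lie in spaces of dimension at most $m$.*

The disjoint union of generated families is generated.

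**Lemma 10** *Let $(\Gamma_j)$ be a generated family of order $m$. Let $Q$ be a rational polytope with slots, where a slot of type $j$ takes values in $D_j\setminus\{0\}$. Let $Q^*$ be the set of points at which each slot lies in the cone $\Gamma_j$ of its type. Suppose that $Q^*$ is nonempty and that each slot has that whole cone as its range on $Q^*$. Then $Q^*$ is a coordinate projection of $S^*$ for a linked polytope of order $m$.*

**PROOF.** Fix a rational form $\mu_j$ that is positive on $D_j\setminus\{0\}$. Consider a rule with head $j$. By (iii), there are $a,b\in\Gamma_j$ with $\mu_j(a)=\mu_j(b)=1$, and a rational form $\ell$ with $\ell(b-a)>0$.

Associate with the rule the polytope of tuples $(v,v',u_1,\dots,u_k)$ such that
$$v,v'\in D_j,\qquad\mu_j(v)=\mu_j(v')=1,\qquad u_t\in D_{j_t},\qquad 1/\lambda\le\mu_{j_t}(u_t)\le\lambda,$$
and such that, for each defining inequality $h\ge0$ of $N$,
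$$h(v,u_1,\dots,u_k)+B\,\ell(v'-v)\ge0. \tag{3}$$
Choose the rational $\lambda\ge1$ large enough to admit the witnesses in (i). Then choose the rational $B$ so large that, when $(v,v')=(a,b)$, inequality (3) holds for all the allowed $u_t$. Declare $v$, $v'$ and $v+v'$ to be slots of type $j$, and $u_t$ a slot of type $j_t$.

Let $R$ be the product of $Q$ and the polytopes of all the rules. Let $S\subseteq R$ be the set on which every slot lies in its cone. It is a product of $Q^*$ and one factor per rule. In such a factor, taking $v=v'$ with suitable witnesses shows that $v$, $v'$ and $v+v'$ have full range. Taking $(v,v')=(a,b)$ shows the same for each $u_t$. So $S$ is balanced. The common ranges $\Gamma'_j$ on $S^*$ therefore satisfy $\Gamma_j\subseteq\Gamma'_j\subseteq D_j$.

Take a rule with head $j$ and an extreme ray of $\Gamma'_j$. At some point of $S^*$, the slot $v+v'$ of this rule lies on that ray. Both $v$ and $v'$ belong to $\Gamma'_j$, so both lie on the ray. They have the same value of $\mu_j$, so $v=v'$. Now (3) says that $v$ has witnesses in the cones $\Gamma'_{j_t}$.

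A closed pointed cone is generated by its extreme rays, and witnesses can be added and scaled. Hence $(\Gamma'_j)$ satisfies every rule. By (ii), $\Gamma'_j=\Gamma_j$ for all $j$, and thus $S^*=S$. $\square$

We will write rules as inequalities between convex functions. Put
$$T_d=\{x\in\mathbb R^d:\ |x_i-x_1|\le1\text{ for all }i\},$$
so that $T_1=\mathbb R$. Call $F:T_d\to\mathbb R$ *admissible* if it is continuous and convex, and differs from a positive definite quadratic form by a bounded function. A *program* is a finite list of inequalities
$$F_j(x)\ \ge\ \ell(x)+\sum_{t=1}^k\alpha_tF_{j_t}(A_tx)\qquad\text{for all }x\in T_{d_j}. \tag{4}$$
Here $k\ge0$, the $\alpha_t$ are positive rationals, and $\ell$ and $A_t:T_{d_j}\to T_{d_{j_t}}$ are rational affine maps. We require $(1+\|A_tx\|)/(1+\|x\|)$ to be bounded away from zero on $T_{d_j}$. Let $\Gamma(F)$ be the closed cone generated by the points $(1,x,y)$ with $y\ge F(x)$.

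**Lemma 11** *If admissible functions $(F_j)$ form the least real-valued solution of a program, then the family $(\Gamma(F_j))$ is generated, and has order $2+\max_jd_j$.*

**PROOF.** In coordinates $(w,x,y)$, define $D_j$ by $w\ge0$, $|x_i-x_1|\le w$ and $y+Bw\ge|x_i|$ for all $i$. This cone is pointed, and it contains $\Gamma(F_j)$ when the rational $B$ is large.

Turn (4) into the homogenization of the following rule: $(1,x,y)$ must have witnesses $(1,A_tx,y_t)$ with $y\ge\ell(x)+\sum_t\alpha_ty_t$. If $y=F_j(x)+s$ with $s\ge0$, take $y_t=F_{j_t}(A_tx)+s/\sum_i\alpha_i$. The head and the witnesses then have norms within constant factors of $1+\|x\|^2+s$. Scaling and taking limits gives (i) on the whole cone. Condition (iii) is clear.

Suppose that a larger family $(\Gamma'_j)$ satisfies the rules. The functions $F'_j(x)=\inf\{y:(1,x,y)\in\Gamma'_j\}$ are finite and solve the program, so $F'_j\ge F_j$. Hence the points of $\Gamma'_j$ with $w>0$ lie in $\Gamma(F_j)$. These points are dense in $\Gamma'_j$, which proves (ii). $\square$

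One program will be used repeatedly. Let $q$ be a rational quadratic form, let $G-q$ be bounded above, and let $n_0$ and $n_1>0$ be integers. Write $\mathbf 1=(1,\dots,1)$. Then
$$H(x)=q(x)+\sup_{n\in n_0+n_1\mathbb Z}(G-q)(x+n\mathbf 1) \tag{5}$$
is the least solution of
$$(H-q)(x)\ge(G-q)(x+n_0\mathbf 1),\qquad(H-q)(x)\ge(H-q)(x\pm n_1\mathbf 1). \tag{6}$$
The difference $q(x)-q(x+n\mathbf 1)$ is affine in $x$. So (6) has the form (4), and $H$ is convex whenever $G$ is.

## 6 Judgements among random variables: counter machines

We now store the output of a machine in convex functions of one variable. By Lemma 11, such functions need only three-valued targets. The coding of counters by prime exponents is Minsky's [18], and the use of residues to select a multiplier is Conway's [4].

Fix $d\ge1$, and put $\eta=1/100$. We use a counter machine whose counters are indexed by finitely many primes, including 2 and 3. In one step the machine increments a counter, or tests a counter and decrements it if it is positive, or prints a bit. Printed bits $b_1,b_2,\dots$ have *value* $\eta\sum_ib_i2^{-i}$.

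Counter machines compute all partial computable functions [18]. So we can fix one machine, depending only on $d$, with states $s_0,\dots,s_d$ that behave as follows. Started in $s_i$, with $\kappa$ in counter 2 and $a$ in counter 3, it clears its other counters and runs the $\kappa$th algorithm on input $a$. If the result is a rational vector $(c_0,\dots,c_d)\in[0,\eta)^{d+1}$, it prints the binary expansion of $c_i/\eta$.

Choose a prime $p$ larger than ten times every counter prime, and let $M$ be the product of $p$ and the counter primes. A nonzero integer $n$ encodes counter contents by its prime exponents. The exponent of $p$ is the number of steps that remain.

For a state $s$ and a residue $r$ modulo $M$ with $p\mid r$, the next step is determined, since $r$ shows which counters are zero. The step has three pieces of data:

- a next state $s'$;
- a rational multiplier $0<\rho\le1/10$, which updates the counters and divides by $p$, so that $\rho n$ is an integer whenever $n\equiv r \pmod M$;
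- a pair $(\gamma,\beta)$, equal to $(1/2,\eta b/2)$ if the bit $b$ is printed, and to $(1,0)$ otherwise.

Define $c_s:\mathbb Z\to[0,\eta]$ as the increasing limit obtained by iterating
$$c_s(n)=\begin{cases}\gamma\,c_{s'}(\rho n)+\beta&\text{if }p\mid n,\\0&\text{otherwise,}\end{cases} \tag{7}$$
starting from zero. For $n\ne0$, $c_s(n)$ is the value printed from state $s$ within the allowed number of steps.

We store these numbers in perturbed tangents to the parabola. For $e\in\{0,1\}$, define the affine function
$$\Lambda^e_{n,c}(x)=x^2-(x-n)^2+c\,(x-n)^e,$$
with $0^0=1$. The number $c$ changes the height of the tangent when $e=0$, and its slope when $e=1$. Put
$$F^e_s=\sup\{\Lambda^e_{n,c}:\ n\in\mathbb Z,\ 0\le c\le c_s(n)\}.$$
Then $-1/4\le F^e_s(x)-x^2\le\eta$, so $F_s^e$ is admissible. Moreover,
$$F^e_s(n+t)-(n+t)^2=c_s(n)\,t^e-t^2\qquad(0\le t\le1/4). \tag{8}$$
Indeed, the right side is the best contribution of the lines at $n$, and it is at least $-1/16$. Lines at other integers contribute less than $-1/2$.

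The idea of the next lemma is that dividing by $p$ flattens the parabola. The curvature that is lost can be restored by a term that also tests the residue of $n$.

**Lemma 12** *The functions $F_s^e$, together with finitely many other admissible functions of one variable, form the least solution of a program.*

**PROOF.** Fix $e$ and omit it as a superscript. For each pair $(s,r)$ as above, put
$$\alpha=\gamma\rho^{-e},\qquad\theta=1-\alpha\rho^2.$$
Then $1/2\le\alpha\le1/\rho$ and $\theta\ge9/10$. Define
$$\Psi=\sup_{n\in\mathbb Z}\Lambda_{n,0},\qquad\Phi_{s,r}=\sup_{n\equiv r\ (\mathrm{mod}\ M)}\Lambda_{n,\beta/\theta}.$$
These functions are admissible. Each has the form (5), with $q(x)=x^2$ and $G$ affine. The program consists of their inequalities (6), together with
$$F_s(x)\ge\Psi(x),\qquad F_s(x)\ge\alpha F_{s'}(\rho x)+\theta\,\Phi_{s,r}(x) \tag{9}$$
for all $s$ and $r$. Direct substitution gives
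$$\alpha\Lambda_{\rho n,c}(\rho x)+\theta\Lambda_{n,\beta/\theta}(x)=\Lambda_{n,\gamma c+\beta}(x). \tag{10}$$

Take any real-valued solution. Its auxiliary functions dominate $\Psi$ and $\Phi_{s,r}$, so its function $F'_s$ dominates every $\Lambda_{n,0}$. By (9), (10) and induction, $F'_s$ dominates $\Lambda_{n,c}$ whenever $c$ is one of the iterates in (7). Since $\Lambda_{n,c}$ is affine in $c$, the same holds for all $c\in[0,c_s(n)]$. Thus $F'_s\ge F_s$.

It remains to check that $F_s$ satisfies the second inequality in (9). Fix $n\equiv r$, an integer $k$, and $0\le c\le c_{s'}(k)$. We must show that
$$\alpha\Lambda_{k,c}(\rho x)+\theta\Lambda_{n,\beta/\theta}(x)\le F_s(x).$$
For $k=\rho n$ this follows from (7) and (10). Otherwise put $t=x-n$ and $\tau=\rho x-k$, so that $|\tau-\rho t|\ge1$. The left side minus $x^2$ is
$$\alpha(c\tau^e-\tau^2)+(\beta t^e-\theta t^2). \tag{11}$$
If $|\tau|\ge4/5$, the first term is at most $-3/10$ and the second is at most $\eta$. If $|\tau|<4/5$, then $\rho|t|>1/5$, so $|t|>2$ and $\alpha<5|t|$. In that case (11) is at most $6\eta|t|-\frac9{10}t^2$. In both cases (11) is less than $-1/4$, while $F_s(x)-x^2\ge-1/4$. $\square$

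Next we collect the stored numbers, by translating them all to the origin.

**Lemma 13** *Let $c(a)\in[0,\eta)^{d+1}$, $a=0,1,\dots$, be a computable sequence of rational vectors. There is a program whose least solution consists of admissible functions of at most $d$ variables, and includes a function $H$ with*
$$H(t)=\sup_a\Big(c_0(a)+\sum_{i=1}^dc_i(a)\,t_i\Big)\qquad\text{for }t\in[0,1/4]^d. \tag{12}$$
*The numbers of functions and inequalities depend only on $d$.*

**PROOF.** Let the $\kappa$th algorithm compute the sequence. On $T_d$, put
$$G(x)=F^0_{s_0}(x_1)+\sum_{i=1}^dF^1_{s_i}(x_i),\qquad q(x)=x_1^2+\sum_{i=1}^dx_i^2.$$
Define $H$ by (5), with $n_0=2^\kappa$ and $n_1=2^{\kappa+1}$, and add the inequalities (6) to the program of Lemma 12. The maps $x\mapsto x_i+n_0$ satisfy the growth condition on $T_d$. The function $H$ is admissible because $G-q$ is bounded. The earlier functions, together with $H$, form the least solution of the enlarged program.

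By (8), for $t\in[0,1/4]^d$,
$$H(t)=\sup_{n\in2^\kappa+2^{\kappa+1}\mathbb Z}\Big(c_{s_0}(n)+\sum_ic_{s_i}(n)\,t_i\Big).$$
Every such $n$ is nonzero, and the exponent of 2 in it is $\kappa$. If $a$ is the exponent of 3, then $c_{s_i}(n)$ is the value of a truncated expansion of $c_i(a)/\eta$, so $c_{s_i}(n)\le c_i(a)$. For $n=2^\kappa3^ap^k$, these values tend to $c_i(a)$ as $k\to\infty$. Since $t\ge0$, equation (12) follows. $\square$

**Lemma 14** *Let $m\ge3$, and let $L\subseteq\Delta_m$ be an effectively closed credal set with more than one point. Then $\operatorname{cone}(L)$, confined to $\mathbb R^m_+$, belongs to a generated family of order $m$. The size of the rule system, apart from its coefficients, is bounded in terms of $m$.*

**PROOF.** Write a computable list of assessments defining $L$ in the form $g_0+\sum_{i=1}^{m-1}g_iv_i\ge0$. Ignore those that hold on the whole cube $[0,1]^{m-1}$. Each remaining left side is nonconstant and vanishes somewhere in the cube. So we can scale it to have $\max_{i\ge1}|g_i|=1$, and then $|g_0|\le m-1$.

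Group the assessments according to an index $h\ge1$ and a sign $\sigma$ with $g_h=\sigma$. Put $\varepsilon=\eta/(4m)$. With sums running over $i\in\{1,\dots,m-1\}\setminus\{h\}$, an assessment in group $(h,\sigma)$ reads
$$\varepsilon\Big(\sigma v_h+m+\sum_iv_i\Big)\ \ge\ \varepsilon(m-g_0)+\sum_i4\varepsilon(1-g_i)\,\frac{v_i}{4}.$$
Call the left side $y_{h\sigma}(v)$, and let $t_h(v)=(v_i/4)_i\in[0,1/4]^{m-2}$. The constant term and the coefficients of $t_h(v)$ on the right lie in $[0,\eta)$. They form a computable sequence if we insert the zero vector for each assessment outside the group. The insertion is harmless, because $y_{h\sigma}\ge0$ on $\Delta_m$.

Lemma 13, with $d=m-2$, now gives functions $H_{h\sigma}$ such that
$$L=\{v\in\Delta_m:\ (1,t_h(v),y_{h\sigma}(v))\in\Gamma(H_{h\sigma})\text{ for all }h,\sigma\}. \tag{13}$$
By Lemma 11, the cones $\Gamma(H_{h\sigma})$ belong to a generated family of order $m$. Add $\operatorname{cone}(L)$ to it, with the homogenized conditions in (13) as its $2(m-1)$ rules.

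Each new witness is linear in $v$ and has first coordinate $\sum_{i=1}^mv_i$, so (i) holds. A larger solution must agree on the old cones, whose rules are unchanged. By (13), it must then agree on the new cone, so (ii) holds. Condition (iii) holds because $L$ has more than one point. $\square$

**PROOF of Theorem 4(b), (c) and (e).** By Theorem 15 in Appendix A, a natural extension is effectively closed. So are its marginals and the conditional credal sets of its targets. This gives necessity in (b). Together with (2), it gives necessity in (c), after padding the slots with zeros.

Conversely, suppose that (1) holds. The set $Q^*$ is effectively closed. Replace each $L_t$ by the set of normalized values of $u_t$ on $Q^*$. This set is effectively closed, and $Q^*$ does not change.

Suppose that some $L_t$ is now a single point $\xi$. Add a free coordinate $z\in[0,1]$ to $Q$, and replace $u=u_t$ by the $m$ slots
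$$\Big(u_i,\ \sum_{l\ne i}u_l,\ z\Big),\qquad i=1,\dots,m.$$
Constrain each of them to its range on $Q^*\times[0,1]$. Each range is the cone of an effectively closed subset of $\Delta_3$ with more than one point. The new constraints still force $u_i=\xi_i\sum_lu_l$. So they define $Q^*\times[0,1]$, which has the same image $K$.

We may thus assume that every slot has full range and that no $L_t$ is a point. Lemmas 14, 10 and 8, in this order, show that $K$ is $m$-definable. This proves (c).

For sufficiency in (b), take $Q=\Delta_n$ and $\pi$ the identity. Use one slot, namely the identity padded with zeros if $n<3$, and constrain it to the cone of $K$. The numbers of coordinates, inequalities and slots in the resulting construction are bounded in terms of $n$. The remark after Lemma 8 completes the proof of (e). $\square$

## 7 The number of values

Known obstructions to lifts over cones of small dimension rest on neighborliness [19]. To separate consecutive orders we count instead, in the manner of the entropy arguments of Vitushkin and Kolmogorov against superpositions of functions [15].

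We use two published facts. First, every compact convex subset of the unit ball of $\mathbb R^d$ is within distance $\delta$ of a polytope with $O_d(\delta^{-(d-1)/2})$ vertices [3]. Second, the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities [13]. Below, distances between sets are Hausdorff distances in the maximum norm.

**PROOF of Theorem 4(d).** By (b), it suffices to find an effectively closed set in $\Delta_{m+1}$ that is not $m$-definable. For $m=2$, a disc with rational center and radius will do, by (a). Let $m\ge3$.

Consider systems of linear inequalities that can be written in at most $2^{k(2m-3)/4}$ bits, listing only nonzero coefficients. Let $\mathcal L_k$ be the list of nonempty polytopes in $\Delta_{m+1}$ that are coordinate projections of their solution sets. This list is finite and computable from $k$.

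We first show that an $m$-definable set $K$ is within $2^{-k}$ of a member of $\mathcal L_k$ for all large $k$. Write $K$ as in (1), with every slot of full range. Averaging suitable points gives $x_0\in Q^*$ such that each $u_t(x_0)$ is in the relative interior of $\operatorname{cone}(L_t)$.

Suppose that $x\in Q$ and that each $u_t(x)$ is within $\delta$ of $\operatorname{cone}(L_t)$. By [13], $x$ is within $O(\delta)$ of a point $x'\in Q$ at which each $u_t$ lies in the linear span of $L_t$. Moving $x'$ a fraction $O(\delta)$ of the way to $x_0$ brings it into $Q^*$. So $x$ is within $O(\delta)$ of $Q^*$.

By [3], each $L_t$ is within $\delta$ of a polytope $L'_t$ with $O(\delta^{-(m-2)/2})$ vertices, which we may round to $O(\log(1/\delta))$ bits each. In (1), require only that $u_t(x)$ be within $c\delta$ of $\|u_t(x)\|_1L'_t$, where $c$ is a constant large enough for this to hold on $Q^*$. This is a linear condition with one auxiliary variable per vertex. By the previous paragraph, the resulting image, intersected with $\Delta_{m+1}$, is within $O(\delta)$ of $K$. Its description has $O(\delta^{-(m-2)/2}\log(1/\delta))$ bits. Taking $\delta$ to be a small multiple of $2^{-k}$ proves the claim.

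We now construct a set that escapes these lists. Start with $K_0=\Delta_{m+1}$ and $r_0=1$. Given $K_i$ and $r_i$, search for an integer $k$ and a rational polytope $K_{i+1}\subseteq\Delta_{m+1}$ such that:

- $r_{i+1}=2^{-k}$ is at most $r_i/2$;
- $K_{i+1}$ is within $r_i/2$ of $K_i$;
- $K_{i+1}$ is at distance greater than $2\cdot2^{-k}$ from every member of $\mathcal L_k$.

These conditions are decidable. To see that the search succeeds, take an $m$-dimensional convex body in $\Delta_{m+1}$, within $r_i/4$ of $K_i$, whose boundary contains a spherical patch. As in [10], the patch carries $\Omega(2^{k(m-1)/2})$ disjoint caps whose depth is a large constant times $2^{-k}$. Removing arbitrary sets of caps gives $2^{\Omega(2^{k(m-1)/2})}$ bodies at mutual distance greater than $6\cdot2^{-k}$. For large $k$ they outnumber $\mathcal L_k$. So one of them is at distance greater than $3\cdot2^{-k}$ from every member of the list, and a close rational approximation of it serves as $K_{i+1}$.

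The polytopes $K_i$ converge to a credal set $K$ that is within $r_i$ of each $K_i$. It is the intersection of their closed $r_i$-neighborhoods, so it is effectively closed. For infinitely many $k$, it is at distance greater than $2^{-k}$ from every member of $\mathcal L_k$. Hence it is not $m$-definable. $\square$

## 8 Conclusion

Under the standing assumptions of finiteness, rationality and positivity, we have determined what epistemic independence can express. Judgements among events add algebraic numbers to linear programming. Judgements among random variables define every credal set that an algorithm can approximate from outside, and three values already yield every left-computable lower probability. The generalized algorithm of Walley supplies such an outer approximation, and no algorithm can in general accompany it with error bounds that tend to zero. Some restriction on the judgements, such as the graphical one adopted in [7], is therefore necessary for exact inference.

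Our constructions use auxiliary variables, and assessments that link different conditioning events. They do not apply to separately specified credal networks. We have not determined the complexity class of inference for events, nor treated conditioning on events of zero lower probability.

## A Convergence of Walley's iteration

This appendix uses only the definitions of Section 3 and the notation $S(I)$ of Section 4. For a linked polytope, start with $S_0=R$. Given $S_k$, let $\Gamma^k_j$ be the intersection of the ranges on $S_k$ of all slots of type $j$, and put
$$S_{k+1}=\{x\in S_k:\ u(x)\in\Gamma^k_j\text{ for every }j\text{ and every slot }u\text{ of type }j\}.$$
For judgements among events this is Walley's algorithm. For judgements among variables it is the generalization proposed in [7, Appendix A].

**Theorem 15** *For every specification, the $S_k$ form a computable decreasing sequence of rational polytopes whose intersection is the natural extension $S^*$. If $S^*$ is empty, then some $S_k$ is empty. Otherwise $S_k$ converges to $S^*$ in Hausdorff distance. If moreover the order is 2, this distance is at most $ck^{-\alpha}$, for constants $c,\alpha>0$ that depend on the specification.*

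**PROOF.** Each step consists of images, intersections and preimages of rational polyhedra, so it is computable. Since $S^*$ is balanced, induction gives $S^*\subseteq S_k$.

Let $x\in S_\infty=\bigcap_kS_k$, and let $u,u'$ be slots of the same type. For every $k$ there is $x_k\in S_k$ such that $u'(x_k)$ is a positive multiple of $u(x)$. A limit point $x'$ of the $x_k$ lies in $S_\infty$. The vector $u'(x')$ is nonzero, so it too is a positive multiple of $u(x)$. Hence $S_\infty$ is balanced and equals $S^*$. The statements on emptiness and convergence follow by compactness.

Now let the order be 2, with $r$ judgements. For a tuple of intervals $I\supseteq I^*$, let $U(I)\subseteq I$ be the tuple produced by one step from $S(I)$. Let $g(I)$ be the total length lost in that step, and put
$$\omega(\varepsilon)=\sup\{\operatorname{dist}(S(I),S^*):\ I\supseteq I^*,\ g(I)\le\varepsilon\}.$$

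We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Suppose that $I^n\to I$ and $g(I^n)\to0$. Then $U(I^n)\to I$. Each conditional probability attains both ends of its interval in $U(I^n)$ on the set $S(I^n)$. By compactness, it attains both ends of its interval in $I$ on $S(I)$. Thus $S(I)$ is balanced, and every limit of points of the sets $S(I^n)$ lies in $S(I)\subseteq S^*$. The claim follows by compactness.

The function $\omega$ is semialgebraic by quantifier elimination. A bounded semialgebraic function of one variable that tends to zero at $0^+$ is $O(\varepsilon^\alpha)$ for some $\alpha>0$ [2]. The total length lost over all steps is at most $r$, so one of the first $k$ steps loses at most $r/k$. Distances to $S^*$ do not increase, and therefore $\operatorname{dist}(S_k,S^*)\le\omega(r/k)$. $\square$

Convergence need not be finite even for events, since Corollary 5 provides irrational lower probabilities. For order 3, the specification described after that corollary admits no computable error bound that tends to zero.

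## References

[1] S. Basu, H. Amini Khorasgani, H. K. Maji, and H. H. Nguyen. Solving polynomial inequalities over spaces of convex sets and applications. arXiv:2608.07794, 2026.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16(5):852–853, 1975.

[4] J. H. Conway. Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*, pages 49–52, Boulder, Colorado, 1972.

[5] F. G. Cozman. Credal networks. *Artificial Intelligence*, 120:199–233, 2000.

[6] J. De Bock. Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning*, 85:107–138, 2017.

[7] C. P. de Campos and F. G. Cozman. Computing lower and upper expectations under epistemic independence. *International Journal of Approximate Reasoning*, 44(3):244–260, 2007.

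[8] G. de Cooman, F. Hermans, A. Antonucci, and M. Zaffalon. Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *International Journal of Approximate Reasoning*, 51(9):1029–1052, 2010.

[9] G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[10] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[12] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171(3):2011–2038, 2010.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

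[14] A. Jeż and A. Okhotin. Computational completeness of equations over sets of natural numbers. *Information and Computation*, 237:56–94, 2014.

[15] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

[16] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69(6):3493–3510, 2023.

[17] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. On the complexity of strong and epistemic credal networks. In *Conference on Uncertainty in Artificial Intelligence*, 2013. arXiv:1309.6845.

[18] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[19] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30(1):1033–1047, 2020.

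[20] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
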